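# Can tuning make gradient clipping robust to label noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping limits the effect of any one update, and so looks like a natural defence against wrong labels. Menon et al. (2020) showed that it can fail for linear classifiers under symmetric label noise. However, their analysis covers only batches of one example, and their counterexample is built after the threshold is fixed. In this paper, we remove both restrictions. For the logistic loss, we give one distribution that defeats *every* batch size and *every* fixed threshold. At noise rate $\rho$ and margin $\gamma$, the worst-case clean error of stationary points is $\Theta(\min\{1,\rho/\gamma\})$, just as without clipping. When batches of two or more examples are clipped and the steps are small, even an *adaptive* choice of thresholds, batch sizes and stopping time can leave the error arbitrarily close to one. For per-example clipping, the answer is reversed: a threshold schedule that knows neither $\rho$ nor $\gamma$ attains clean error $\tilde O\big(1/((1-2\rho)\gamma\sqrt T)\big)$ in $T$ steps, for every admissible convex loss.

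## 1 Introduction: three ways to tune clipping

Menon et al. (2020) asked whether gradient clipping protects a classifier from label noise. For a linear model trained on one example at a time, they related clipping to minimising a "Huberised" loss. This loss is convex, so a theorem of Long & Servedio (2010) supplies a separable distribution on which its noisy minimiser is no better than chance. This is their Proposition 4. They also proposed a non-convex variant of clipping, whose excess risk under noise is bounded by a constant (their Proposition 7).

The negative result leaves three options open. First, one usually clips the average gradient of a *minibatch*. As Menon et al. (2020, §4.4) note, this is not a simple change of loss, so their argument does not apply. Second, one usually *tunes* the threshold to the data, whereas their distribution is tuned to the threshold. Third, one may *vary* the threshold during training.

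The order of quantifiers matters here. For a Lipschitz loss and a threshold fixed in advance, one can shrink the features until clipping never occurs. The real question is whether one distribution can defeat all settings at once. We address all three options:

(a) for the logistic loss, one distribution on the unit sphere makes every stationary point inaccurate, for all batch sizes and all fixed thresholds. A matching upper bound shows that tuning changes the worst-case error by at most a constant factor (Theorem 2).

(b) for every Lipschitz admissible loss, one distribution defeats all adaptive schedules with small steps and batch sizes at least two. After a short burn-in, every stochastic iterate has error at least $1-\varepsilon$ (Theorem 3).

(c) for every admissible loss, per-example clipping *is* robust under a suitable threshold schedule. On separable data with a margin, the clean error vanishes at every unknown noise rate below $1/2$ (Theorem 5).

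## 2 Background and related work

We first fix notation and recall what is known.

**Learning under label noise.** Let $D$ be a distribution over pairs $(x,y)$ with $\|x\|=1$ and $y\in\{\pm1\}$. Write $z\doteq yx$. The *clean error* of a linear classifier $\theta$ is
$$\mathrm{err}(\theta)\doteq\mathbb P(\langle\theta,z\rangle\le0).$$
Our lower bounds also hold if ties are not counted as errors. We say that $D$ has *margin* $\gamma$ if $\langle\theta^*,z\rangle\ge\gamma$ almost surely for some unit vector $\theta^*$.

Under *symmetric label noise* at rate $\rho<1/2$, the learner sees $\tilde z=-z$ with probability $\rho$ and $\tilde z=z$ otherwise, with the flip independent of $z$. We write $\beta\doteq1-2\rho$. Every training step uses fresh noisy examples.

**Loss functions.** Following Menon et al. (2020), a margin loss $\phi$ is *admissible* if it is strictly convex, continuously differentiable, non-increasing and bounded below. Such a loss is classification calibrated. Its *weight function* $w\doteq-\phi'$ is continuous, positive and strictly decreasing, and tends to $0$ at $+\infty$. The logistic loss has $w(m)=1/(1+e^m)$. The negative gradient on an example $\tilde z_i$ is $w_i\tilde z_i$, where $w_i\doteq w(\langle\theta,\tilde z_i\rangle)$.

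**Gradient clipping.** Let $\mathtt{clip}_\tau(g)\doteq\tau g/\max\{\tau,\|g\|\}$. We study the iteration $\theta_{t+1}=\theta_t+\alpha_tU_t$. On a batch of size $N$, the direction $U$ is one of
$$\frac1\tau\,\mathtt{clip}_\tau\Big(\frac1N\sum_{i=1}^Nw_i\tilde z_i\Big)\quad\text{(minibatch)},\qquad \frac1N\sum_{i=1}^N\frac1\tau\,\mathtt{clip}_\tau(w_i\tilde z_i)\quad\text{(per-example)}.\tag{1}$$
Dividing by $\tau$, as in De et al. (2022), reparametrises the learning rate so that $\|U\|\le1$. Per-example clipping has the same mean direction as minibatch clipping with $N=1$.

We call $\theta$ *stationary* if $V(\theta)\doteq\mathbb E\,U$ vanishes. For $N=1$, the stationary points are the minimisers of the noisy Huberised risk, which are the subject of Menon et al.'s Proposition 4.

Song et al. (2021) also identify per-example clipping with Huberisation for generalised linear models. Chen et al. (2020) and Koloskova et al. (2023) show that clipping can move stationary points away from the minimiser of the training risk. Under label noise that minimiser may itself be a poor classifier, so such a bias could help. Our lower bounds show that, in the worst case, it does not.

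## 3 Minibatch clipping and randomly Huberised losses

We describe the mean effect of minibatch clipping (Lemma 1), and use it to rule out fixed thresholds (Theorem 2) and adaptive ones (Theorem 3). In this section $\phi$ is admissible and $1$-Lipschitz, so $w\le1$. Then $\tau=1$ gives unclipped stochastic gradient descent, and it suffices to consider $\tau\in(0,1]$.

### 3.1 From minibatch clipping to random Huberisation

Fix $\theta$, $N$ and $\tau$, and put $\lambda\doteq N\tau$. The minibatch direction in (1) is $S/\max\{\lambda,\|S\|\}$, where $S\doteq\sum_iw_i\tilde z_i$. Let $S'$ be this sum without its first term, and let $R\doteq\|S'\|$. For $t\in(0,1]$, define
$$f_R(t)\doteq\frac{t}{\max\{\lambda,\sqrt{R^2+t^2}\}},\qquad W(t)\doteq\mathbb E\,f_R(t).$$
Thus $W(t)$ is the mean weight, after clipping, of an example of weight $t$ that is orthogonal to the rest of its batch. Directly from the definition,
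$$W(t)\text{ is non-decreasing},\qquad W(t)/t\text{ is non-increasing},\qquad NW(1)\ge1.\tag{2}$$

Approximate orthogonality is enough. Call a random unit vector $z$ *$\eta$-spread* if $\mathbb E\,(1-|\langle z,e\rangle|)^{-1}\le1+\eta^2$ for every unit vector $e$.

**Lemma 1.** *Pick any $\theta$, $N\ge1$ and $\tau\in(0,1]$. For a unit vector $z$, let*
$$\omega(z)\doteq\mathbb E_{S'}\frac{w(\langle\theta,z\rangle)}{\max\{\lambda,\|S'+w(\langle\theta,z\rangle)z\|\}}.$$
*Then $V(\theta)=N\,\mathbb E[\omega(\tilde z)\tilde z]$, and $\omega(z)\ge W(w(\langle\theta,z\rangle))/\sqrt2$. If $z$ is $\eta$-spread and $w(\langle\theta,z\rangle)\le t\le1$ almost surely, then*
$$\Big(\mathbb E\,\big|\omega(z)-W(w(\langle\theta,z\rangle))\big|^2\Big)^{1/2}\le\eta\,W(t).$$

For $N=1$ we have $W(t)=\min\{1,t/\tau\}$, which recovers the Huberised loss. For $N>1$, clipping acts approximately like a convex loss with weight function $W\circ w$. However, $W$ depends on both $\theta$ and the distribution. Long & Servedio's theorem fixes the loss first, and so cannot be applied to it.

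### 3.2 Label noise robustness of fixed thresholds

Our first main result determines the order of the worst-case error.

**Theorem 2.** *Let $\phi$ be the logistic loss.*

*(i) Pick any $\bar\rho\in(0,1/2)$. There is a constant $C$ such that, for all $\rho\in(0,\bar\rho]$ and $\gamma\in(0,1/C]$, some distribution with margin $\gamma$ has the following property. For every $N\ge1$ and every $\tau\in(0,1]$, minibatch clipping has a stationary point, and every stationary point satisfies*
$$\mathrm{err}(\theta)\ge\frac{\rho}{2\rho+C\gamma}.$$
*Both $C$ and the dimension depend only on $\bar\rho$.*

*(ii) Pick any distribution with margin $\gamma$, and any $\rho$, $N$ and $\tau$. Then every stationary point satisfies $\mathrm{err}(\theta)\le16\rho/\gamma$.*

The two bounds agree up to a constant factor once the second is capped at one. As $\gamma\to0$, the first tends to the error of random guessing. Even an oracle that selects $N$, $\tau$ and the stationary point using *clean* labels cannot avoid it.

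The distribution has three clusters, as in Long & Servedio (2010). Two of them anchor the coordinates $\theta_1$ and $\theta_2$. The third is classified well only if $\theta_1$ is much larger than $\theta_2$, but it pulls only weakly on these coordinates. The main work is to show that $W$ never has a plateau that lets the two anchors settle at very different margins.

### 3.3 Label noise robustness of adaptive thresholds

One might still hope to change the threshold during training, or to stop early. An *adaptive schedule* chooses $(N_t,\tau_t,\alpha_t)$ before batch $t$ is drawn. It may use the whole past, its own randomness, and full knowledge of $D$ and $\rho$.

**Theorem 3.** *Pick any admissible $1$-Lipschitz loss, $\rho\in(0,1/2)$ and $\varepsilon\in(0,1)$. There are a finite-dimensional distribution with positive margin and a constant $C$ with the following property.*

*Let $T\ge2$, $\delta\in(0,1)$ and $\alpha>0$ satisfy $h\doteq C\alpha\log(T/\delta)\le1$. Run minibatch clipping from $\theta_0=0$ under any adaptive schedule with $N_t\ge2$, $\tau_t\in(0,1]$ and $\alpha_t\in[0,\alpha]$. Then, with probability at least $1-\delta$,*
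$$\mathrm{err}(\theta_t)\ge1-\varepsilon\qquad\text{for every }t\le T\text{ with }\sum_{s<t}\alpha_s\ge h.$$

With a constant step size $\alpha$, only the first $C\log(T/\delta)$ iterates are exempt, and $T$ may be exponentially large in $1/\alpha$. The distribution depends on neither the schedule nor $T$.

The condition $N_t\ge2$ has a simple role. In our construction, an anchor example nearly always shares its batch with an example whose gradient has constant size. Minibatch clipping scales both by the same factor. Hence no threshold can amplify the small gradient of a well-classified anchor enough to offset the flipped anchors. We next show that this condition cannot be removed.

## 4 Scheduled per-example clipping

We now let $\phi$ be any admissible loss, and use per-example clipping with any batch size. Alternating between two thresholds can cancel the noise (Lemma 4), and a suitable proportion can be found during training (Theorem 5).

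### 4.1 From two thresholds to a leaky loss

For $r\in[0,1]$, an *$r$-mixed step* draws its threshold as
$$\tau=\begin{cases}w(\|\theta\|)&\text{with probability }r,\\ w(0)&\text{otherwise.}\end{cases}$$
The first threshold clips every example. The second clips only those whose noisy label is misclassified. On average, then, even a confidently classified example keeps weight at least $r$. The net weight of such an instance, after accounting for flips, is about
$$\nu\doteq(1-\rho)r-\rho.$$
This vanishes at $r^*\doteq\rho/(1-\rho)$.

Let $H(\theta^\circ)\doteq\mathbb E\max\{0,1-\langle\theta^\circ,z\rangle\}$ be the clean hinge risk, and let $B\doteq(\phi(0)-\inf\phi)/w(0)$.

**Lemma 4.** *Pick any admissible loss, distribution $D$, and vectors $\theta,\theta^\circ$. The direction $U$ of an $r$-mixed step at $\theta$ satisfies*
$$\langle\theta^\circ,\mathbb E\,U\rangle\ge\beta\,\mathrm{err}(\theta)-H(\theta^\circ)-\|\theta^\circ\|\max\{0,r^*-r\}.$$
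*If $r\le r^*$, then also $\langle\theta,\mathbb E\,U\rangle\le B$.*

### 4.2 Label noise robustness of scheduled clipping

Lemma 4 gives a one-sided test: if $\|\theta\|$ grows quickly, then $r>r^*$. Conversely, suppose the norm grows slowly and $r$ is not much below $r^*$. The first inequality then bounds the error. Thus we never need to estimate $\rho$ accurately.

Fix a step size $\alpha>0$, an epoch length $n\ge2$ and $\delta\in(0,1)$. Put
$$k\doteq\lceil\log_2n\rceil,\qquad\ell\doteq\log\frac{2(k+1)}\delta,\qquad\Delta\doteq\sqrt n\,\Big(2\sqrt{1+2B/\alpha}+\sqrt{2\ell}\Big).$$
An *epoch at level $r$* takes $r$-mixed steps from the current iterate. It is *aborted* as soon as $\|\theta\|$ exceeds its value at the start of the epoch by more than $\alpha\Delta$. It is *completed* if $n$ steps pass without this happening. The schedule is as follows.

1. Set $\theta_0=0$ and $(r_-,r_+)=(0,1)$. Run an epoch at level $0$.
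2. Repeat $k$ times: run an epoch at level $r=(r_-+r_+)/2$. Set $r_+=r$ if it is aborted, and $r_-=r$ otherwise.

This takes at most $(k+1)n$ steps. The iterate is never reset or projected.

**Theorem 5.** *Pick any admissible loss, distribution $D$, noise rate $\rho\in[0,1/2)$ and vector $\theta^\circ$. With probability at least $1-\delta$, some epoch is completed, and the iterates at which the last completed epoch takes its $n$ steps satisfy*
$$\frac1n\sum_t\mathrm{err}(\theta_t)\le\frac1{1-2\rho}\Big(H(\theta^\circ)+\frac{4(k+1)\Delta}{n}\,\|\theta^\circ\|\Big).$$
*In particular, if $D$ has margin $\gamma$, the average error is at most $4(k+1)\Delta/((1-2\rho)\gamma n)$.*

With $\alpha=1$ and $N=1$, clean error $\varepsilon$ thus takes $\tilde O(1/(\beta^2\gamma^2\varepsilon^2))$ examples, each used once.

With $\alpha=n^{-1/2}$ and $n$ large, Theorems 3 and 5 apply to the same loss, distribution and schedule. On batches of size two, clipping before averaging gives error tending to zero. Clipping after averaging gives error at least $1-\varepsilon$.

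### 4.3 Relation to existing work

Menon et al.'s Proposition 7 bounds a surrogate excess risk by a positive constant. Ye et al. (2025) proposed varying the threshold of that clipping variant during training. They bound the excess risk of global minimisers by a multiple of the logarithm of the threshold. Zhou et al. (2021) and Wang et al. (2025) obtain exact noise tolerance for global minimisers of suitable non-convex losses over sufficiently rich classes. These results allow more general models than ours, but do not show that training finds an accurate classifier. Theorem 5 bounds the clean error of the actual iterates, has no additive constant, and uses ordinary norm clipping of a convex loss.

At $r=r^*$, the mean mixed step is essentially a gradient step on a leaky ReLU loss. This way of cancelling noise goes back to Bylander (1994); see also Diakonikolas et al. (2019). Searching over noise rates goes back to Angluin & Laird (1988), and our progress argument is that of the perceptron (Novikoff, 1962). Purpose-built learners already use $\tilde O(1/(\gamma^2\varepsilon^2))$ examples at a constant noise rate (Diakonikolas et al., 2023; Kontonis et al., 2023; Chandrasekaran et al., 2024). We do not improve that sample complexity. Theorem 5 shows that a clipping schedule matches it up to logarithms, without being given $\rho$ or $\gamma$.

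For unclipped convex surrogates under *adversarial* label noise, an error of order $\rho/\gamma$ is familiar (Ben-David et al., 2012). Theorem 2 obtains this order under random noise, uniformly over all batch sizes and thresholds.

### 4.4 Discussion and implications

| Clipping type | Threshold | Worst-case clean error | Reference |
|---|---|---|---|
| None | none | $\Theta(\min\{1,\rho/\gamma\})$ | Theorem 2 |
| Minibatch or per-example | best fixed value | $\Theta(\min\{1,\rho/\gamma\})$ | Theorem 2 |
| Minibatch, $N\ge2$ | any schedule | arbitrarily close to $1$ | Theorem 3 |
| Per-example | schedule of §4.2 | $\tilde O(1/(\beta\gamma\sqrt T))$ | Theorem 5 |

*Table 1: Results for the logistic loss on separable data. The first two rows concern stationary points, and the last two concern iterates.*

Table 1 collects our results, whose scope is limited in three ways. First, they concern binary linear classifiers, unit-norm features and symmetric noise. Second, our lower bounds cover fewer losses than Menon et al.'s Proposition 4: Theorem 2 is for the logistic loss, and Theorem 3 is for Lipschitz losses. Third, Theorem 3 assumes small steps from the origin, and we have not optimised its margin.

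## 5 Conclusion and future work

No fixed threshold or batch size improves the order of the worst-case error of logistic regression under label noise. Varying the threshold removes this error when examples are clipped separately, but can fail already when they are clipped in pairs. It would be interesting to find an analogue of Theorem 5 for several classes, or for class-conditional noise.

## A Proofs of results

We use two elementary facts. Let $G$ be a vector, $z$ a unit vector and $t>0$. Put $\chi\doteq|\langle z,G\rangle|/\|G\|$, with $\chi=0$ if $G=0$. Since $2t\|G\|\le\|G\|^2+t^2$,
$$(1-\chi)(\|G\|^2+t^2)\le\|G+tz\|^2\le(1+\chi)(\|G\|^2+t^2).\tag{3}$$
Also, $1/f_R(1)$ is at least $1$ and is $1$-Lipschitz in $R$. Hence
$$|R-R''|\le1\quad\Longrightarrow\quad \tfrac12 f_{R''}(1)\le f_R(1)\le2f_{R''}(1).\tag{4}$$

*Proof of Lemma 1.* The formula for $V$ follows from exchangeability of the batch. Apply (3) with $G=S'$. The ratio of the integrand defining $\omega(z)$ to $f_R(w(\langle\theta,z\rangle))$ then lies between $(1+\chi)^{-1/2}$ and $(1-\chi)^{-1/2}$. This gives the lower bound on $\omega$. It also gives
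$$\big|\omega(z)-W(w(\langle\theta,z\rangle))\big|\le\mathbb E_{S'}\big[\big((1-\chi)^{-1/2}-1\big)f_R(t)\big].$$
For $X\ge1$ we have $(X-1)^2\le X^2-1$. So, for each fixed $S'$, the factor $(1-\chi)^{-1/2}-1$ has $L^2$ norm at most $\eta$ over $z$. Minkowski's inequality finishes the proof. □

### A.1 The hard distributions

Both lower bounds use the same family. Its parameters are an integer $d\ge4$, numbers $\kappa,b\in(0,1/2]$ and $K\ge1$, and positive probabilities $q_1,q_2,q_3$ summing to one. In $\mathbb R^2$, put
$$p_1\doteq\kappa(1,0),\qquad p_2\doteq\kappa(0,1),\qquad p_3\doteq\kappa b\,(1/K,-1).$$
Then $\|p_j\|\le\kappa$, and $a_j\doteq\sqrt{1-\|p_j\|^2}\in[1/2,1]$.

Independently draw a *type* $J$ with $\mathbb P(J=j)=q_j$, a uniform unit vector $\xi\in\mathbb R^d$, and a uniform label $y$. Set
$$z\doteq(p_J,a_J\xi)\in\mathbb R^{2+d},\qquad x\doteq yz.$$
The direction $(2K,1,0,\dots,0)$ shows that this distribution has margin $\kappa b/(3K)$.

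**Spread.** Fix a type and a unit vector $e$, and let $\chi=|\langle z,e\rangle|$. Rotate $\mathbb R^d$ so that the last $d$ coordinates of $e$ lie along the first axis. Cauchy–Schwarz gives $\chi^2\le\|p_j\|^2+a_j^2\xi_1^2$. Therefore
$$\frac1{1-\chi}=\frac{1+\chi}{1-\chi^2}\le\frac{1+\kappa+|\xi_1|}{(1-\kappa^2)(1-\xi_1^2)}.$$
Since $1-\xi_1^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution, $\mathbb E\frac1{1-\xi_1^2}=\frac{d-2}{d-3}$. Cauchy–Schwarz then gives $\mathbb E\frac{|\xi_1|}{1-\xi_1^2}\le\frac{\sqrt{d-2}}{d-3}$.

So, given $\eta\in(0,1)$, every type is $\eta$-spread for all sufficiently small $\kappa$ and all sufficiently large $d$, whatever the other parameters. Negations and mixtures of $\eta$-spread vectors are $\eta$-spread. In particular, so is $\tilde z$.

**Mean direction.** Write $\theta=(\theta_1,\theta_2,\theta_\perp)$, $u\doteq\kappa\theta_1$ and $v\doteq\kappa\theta_2$. Put
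$$m_1\doteq u,\qquad m_2\doteq v,\qquad m_3\doteq b(u/K-v).$$
A noisy example of type $j$ has $\langle\theta,\tilde z\rangle=\pm m_j+\zeta$, with the minus sign if it is flipped. Here $\zeta\doteq\langle\theta_\perp,\tilde z_\perp\rangle$. Given the type and the flip, $\zeta$ is distributed as $a_j\|\theta_\perp\|\xi_1$, and so is symmetric.

Let $\omega_j^+$ and $\omega_j^-$ be the means of $\omega(\tilde z)$ over unflipped and flipped examples of type $j$. Define
$$I_j^\pm\doteq\mathbb E[W(w(\pm m_j+\zeta))\mid J=j],\qquad F_j\doteq(1-\rho)\omega_j^+-\rho\,\omega_j^-.$$
By Lemma 1,
$$|\omega_j^\pm-I_j^\pm|\le\eta W(1),\qquad|F_j|\le2W(1),\tag{5}$$
and the first two coordinates of $V(\theta)$ are
$$V_1=N\kappa\,(q_1F_1+bq_3F_3/K),\qquad V_2=N\kappa\,(q_2F_2-bq_3F_3).\tag{6}$$

### A.2 Fixed thresholds

*Proof of Theorem 2(i).* Let $\bar\beta\doteq1-2\bar\rho$, $\eta\doteq\bar\beta/25$ and $v_0\doteq\frac12\log(1+\bar\beta)$. Fix $\kappa$ and $d$ so that all types are $\eta$-spread. Fix $K\ge8$ with $4e^{-3Kv_0/8}\le1/600$. These choices depend only on $\bar\rho$.

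Put $b\doteq3K\gamma/\kappa$, which is at most $1/2$ for small $\gamma$. The distribution then has margin $\gamma$. Choose the probabilities so that
$$q_2=600q_1,\qquad2bq_3=\eta\rho q_1.$$

*Step 0: existence.* Let $\tilde m=\langle\theta,\tilde z\rangle$. We have $w(\tilde m)/N\le\omega(\tilde z)\le w(\tilde m)/\lambda$. Also, $mw(m)\le1$ for all $m$, and $w(m)\ge1/2$ for $m\le0$. Hence
$$\langle\theta,V(\theta)\rangle=N\,\mathbb E[\omega(\tilde z)\tilde m]\le\frac1\tau-\frac\rho2\,\mathbb E|\langle\theta,z\rangle|.$$
The support of $z$ spans $\mathbb R^{2+d}$, so this is negative on a large sphere. As $V$ is continuous, Brouwer's theorem gives a zero of $V$.

Now let $\theta$ be any stationary point. By (5) and (6),
$$|F_1|,\,|F_2|\le\eta\rho W(1),\qquad\text{and so}\qquad(1-\rho)I_2^+-\rho I_2^-\le2\eta W(1).\tag{7}$$

*Step 1: $v>v_0$.* Suppose $v\le v_0$. The function $\log w$ is decreasing and $1$-Lipschitz, so $w(-v+\zeta)\le(1+\bar\beta)w(v+\zeta)$. By (2), $I_2^-\le(1+\bar\beta)I_2^+$.

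Moreover, $\mathbb P(\zeta\le0)\ge1/2$ and $w(v_0)\ge1/3$, so $I_2^+\ge W(1)/6$. Therefore
$$(1-\rho)I_2^+-\rho I_2^-\ge\frac{\bar\beta}2I_2^+\ge\frac{\bar\beta}{12}W(1).$$
This contradicts (7).

*Step 2: consequences of $u$ being large.* Suppose, for a contradiction, that
$$u\ge Kv\qquad\text{and}\qquad\|\theta_\perp\|\le u/8.\tag{8}$$
Then $m_2,m_3\in[0,u/8]$ and $|\zeta|\le u/8$. Put
$$t_0\doteq\tfrac12e^{-u/4},\qquad t_1\doteq e^{-7u/8},\qquad t_2\doteq w(v)\ge t_0.$$
Every example of type 2 or 3 has weight at least $t_0$. An example of type 1 has weight at most $t_1$ if unflipped, and at least $1/2$ if flipped. Since $u>Kv_0$, we have $t_1/t_0^2\le1/600$.

By Lemma 1, (5) and (7),
$$2W(t_1)\ge\omega_1^+\ge\rho\,\omega_1^--\eta\rho W(1)\ge\big(\tfrac12-2\eta\big)\rho W(1)\ge\tfrac25\rho W(1).$$
Similarly, using $I_2^+\ge W(t_2)/2$,
$$\tfrac13W(t_2)\le I_2^+/\sqrt2\le\omega_2^+\le2\big(\rho\,\omega_2^-+\eta\rho W(1)\big)\le3\rho W(1).$$
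Combining the two gives
$$W(t_2)\le45\,W(t_1).\tag{9}$$

*Step 3: $W$ has no such plateau.* We show that $W(t_1)\le W(t_2)/50$, which contradicts (9).

First let $N=1$, so that $W(t)=\min\{1,t/\lambda\}$. If $\lambda\le t_0$, then $I_2^+=I_2^-=W(1)$, which contradicts (7). So $\lambda>t_0$, and
$$W(t_1)=(t_1/t_0)W(t_0)\le W(t_2)/600.$$

Now let $N\ge2$. Let $E$ be the event that all $N-1$ examples in $S'$ have type 1. Then
$$\mathbb E[f_R(t_1);E]\le q_1^{N-1}\min\{1,t_1/\lambda\}.$$
On the other hand, with probability at least $(q_2/4)^{N-1}$, all these examples have type 2, are unflipped, and have $\zeta\ge0$. In that case $\sqrt{R^2+t_2^2}\le Nt_2$. Using $N\le2^{N-1}$, we get
$$W(t_2)\ge(q_2/8)^{N-1}\min\{1,t_2/\lambda\}.$$
As $t_1\le t_2$ and $N\ge2$, it follows that $\mathbb E[f_R(t_1);E]\le\frac8{600}W(t_2)$.

On $E^c$, single out the first example $\tilde z$ in $S'$ that is not of type 1. Write $S'=S''+t\tilde z$, where $t\in[t_0,1]$, and let $R''\doteq\|S''\|$. By (3) with $G=S''$, we have $R^2\ge(1-\chi)\,t_0^2\,(R''^2+1)$. Hence
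$$f_R(t_1)\le(1-\chi)^{-1/2}\,\frac{t_1}{t_0}\,f_{R''}(1).$$
Condition on all types and flips, and on all the other examples. Then $\tilde z$ is still $\eta$-spread, so $(1-\chi)^{-1/2}$ has conditional mean at most $2$. By (4) and then (2),
$$\mathbb E[f_R(t_1);E^c]\le\frac{4t_1}{t_0}W(1)\le\frac{4t_1}{t_0^2}W(t_0)\le\frac4{600}W(t_2).$$
Adding the two parts gives $W(t_1)\le W(t_2)/50$. Thus (8) is false.

*Step 4: the error.* If $u<Kv$, then $m_3<0$. By symmetry of $\zeta$, at least half of type 3 is misclassified.

Otherwise $u\ge Kv>0$ and $\|\theta_\perp\|>u/8$. Then $m_3\le bu/K\le b\|\theta_\perp\|$, so the misclassified fraction of type 3 is at least $\mathbb P(\xi_1<-2b)$. This is at least $\frac12-2b\sqrt d$, because the density of $\xi_1$ is at most $\sqrt d$.

Finally, $1/q_3=1+1202\,b/(\eta\rho)$. In both cases, therefore,
$$\mathrm{err}(\theta)\ge\frac{1-C_1\gamma}2\cdot\frac\rho{\rho+C_2\gamma},$$
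where $C_1$ and $C_2$ depend only on $\bar\rho$. For $\gamma\le1/(2C_1)$, this is at least $\rho/(2\rho+(2C_1+4C_2)\gamma)$. Taking $C$ large enough proves the claim. □

*Proof of Theorem 2(ii).* Let $z_1,\dots,z_N$ be the clean batch. Put $\bar w_i\doteq w(\langle\theta,z_i\rangle)$ and $G\doteq\sum_i\bar w_iz_i$. Let $M$ be the number of flipped labels, which is independent of the clean batch. For the logistic loss $w(-m)=1-w(m)$, so a flip changes $\bar w_iz_i$ into $\bar w_iz_i-z_i$. Hence $\|S-G\|\le M$.

Write $\Lambda(G)\doteq\max\{\lambda,\|G\|\}$. Then
$$\frac S{\Lambda(S)}-\frac G{\Lambda(G)}=\frac{S-G}{\Lambda(G)}+\frac S{\Lambda(S)}\cdot\frac{\Lambda(G)-\Lambda(S)}{\Lambda(G)}.$$
This difference has norm at most $2M/\Lambda(G)$. Its norm is also at most $2$, and is zero when $M=0$. So it is at most $2M\psi(G)$, where $\psi(G)\doteq1/\max\{\lambda,\|G\|,1\}$.

The margin condition gives $\langle\theta^*,G\rangle/\Lambda(G)\ge\gamma\,\psi(G)\sum_i\bar w_i$. At a stationary point, therefore,
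$$0=\langle\theta^*,V(\theta)\rangle\ge N\,\mathbb E\big[\psi(G)(\gamma\bar w_1-2\rho)\big].$$
The vector $G'\doteq G-\bar w_1z_1$ is independent of $z_1$, and $\psi(G')/2\le\psi(G)\le2\psi(G')$. It follows that $\gamma\,\mathbb E\bar w_1/2\le4\rho$. Every misclassified example has $\bar w_1\ge1/2$, so $\mathrm{err}(\theta)\le2\,\mathbb E\bar w_1\le16\rho/\gamma$. □

### A.3 Adaptive thresholds

*Proof of Theorem 3.* We first choose the distribution. We then bound the drift on a box, and show that the iterates stay in that box.

*Step 0: parameters.* Put $r_0\doteq w(0)/4$ and $c_1\doteq\rho\beta r_0/4$. By continuity, choose $v_0\in(0,1]$ such that $w(v_0)\ge2r_0$ and
$$w(-m+\zeta)\le(1+\beta)\,w(m+\zeta)\qquad\text{for all }m\le v_0,\ |\zeta|\le1.\tag{10}$$
For $m\le0$, this inequality holds by monotonicity. Choose $L\ge3$ with $2w(L-2)/r_0\le c_1$. Then set, in order,
$$q_1=q_2=q\doteq\min\Big\{\frac\varepsilon4,\frac{c_1}{16}\Big\},\qquad b\doteq\min\Big\{\frac{qc_1}4,\frac{v_0}{4L}\Big\},\qquad\sigma_0\doteq\frac{\sqrt\varepsilon\,bv_0}8,$$
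$$c_2\doteq\frac{r_0^2}{400}\min_{|m|\le L}\big(w(m-\sigma_0/8)-w(m+\sigma_0/8)\big)>0,\qquad\eta\doteq\min\Big\{\frac{c_1}{16},c_2\Big\}.$$
Choose $\kappa$ so that all types are $\eta$-spread for every sufficiently large $d$, and put $c_3\doteq\kappa^2qc_1/2$. Take such a $d$ with $\sqrt d\ge2v_0/(c_3\sigma_0)$. Finally, let $K\doteq\max\{8/c_3,\,4L/v_0\}$.

Write $\sigma\doteq\|\theta_\perp\|/\sqrt d$, so that $\mathbb E\zeta^2\le\sigma^2$ for each type. Define
$$\Omega\doteq\{\theta:\ |u|\le L,\ |v|\le L,\ \sigma\le\sigma_0\}.$$
In Steps 1–3, fix any $\theta\in\Omega$, $N\ge2$ and $\tau\in(0,1]$.

*Step 1: $W$ is roughly linear.* Since $N\ge2$, we may write $S'=S''+t\tilde z$, where $\tilde z$ is a noisy example independent of $S''$, and $t$ is its weight. By (3), the event $R<r_0$ requires $\chi>3/4$ or $t<2r_0$.

Given $S''$, the first of these has probability at most $\eta^2/3$, by Markov's inequality. The second requires $\langle\theta,\tilde z\rangle>v_0$. As $|m_3|\le2bL\le v_0/2$, it has probability at most $2q+4\sigma_0^2/v_0^2$. Altogether, $\mathbb P(R<r_0\mid S'')\le c_1/4$. Using (4) twice,
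$$\mathbb E[f_R(1);R<r_0]\le c_1W(1).$$

If $R\ge r_0$, then $f_R(t)\le(2t/r_0)f_R(1)$. Moreover, $f_R$ is the minimum of $t/\lambda$ and $t/\sqrt{R^2+t^2}$, and both then have derivative at least $(r_0^2/2)f_R(1)$ on $(0,1]$. For $R<r_0$ we use only that $f_R$ is non-decreasing. Thus, for $0<t\le t'\le1$,
$$W(t)\le\Big(\frac{2t}{r_0}+c_1\Big)W(1),\qquad W(t')-W(t)\ge\frac{r_0^2}4(t'-t)W(1).\tag{11}$$

*Step 2: drift of $u$ and $v$.* Let $j\in\{1,2\}$. Note that $\mathbb P(|\zeta|>1)\le\sigma_0^2$ and $\sigma_0^2+\eta\le c_1$.

Suppose $m_j\le v_0$. Then $I_j^+\ge W(2r_0)/2\ge r_0W(1)$. By (10), $I_j^-\le(1+\beta)I_j^++\sigma_0^2W(1)$. So (5) gives
$$F_j\ge\big(\beta r_0/2-\sigma_0^2-\eta\big)W(1)\ge c_1W(1).$$

Suppose instead that $m_j\ge L-1$. Then $I_j^-\ge W(w(0))/2\ge2r_0W(1)$. By (11),
$$I_j^+\le W(w(L-2))+\sigma_0^2W(1)\le(2c_1+\sigma_0^2)W(1).$$
So $F_j\le(3c_1-2\rho r_0)W(1)\le-c_1W(1)$.

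In (6), the term involving $F_3$ inside either bracket has size at most $2bW(1)\le qc_1W(1)/2$. Since $NW(1)\ge1$, we conclude that
$$\kappa V_j\ge c_3\ \text{ if }m_j\le v_0,\qquad\kappa V_j\le-c_3\ \text{ if }m_j\ge L-1.\tag{12}$$

*Step 3: drift of $\theta_\perp$.* Suppose $\sigma\ge\sigma_0/2$. Write $\langle\theta,\tilde z\rangle=m+\zeta$, where $m=\pm m_J\in[-L,L]$. By symmetry of $\zeta$,
$$\mathbb E[\zeta\,W(w(m+\zeta))]=-\tfrac12\,\mathbb E\Big[|\zeta|\,\big(W(w(m-|\zeta|))-W(w(m+|\zeta|))\big)\Big].$$
The integrand on the right is non-negative. We have $\mathbb E\,d\xi_1^2=1$ and $\mathbb E(d\xi_1^2)^2\le3$. By the Paley–Zygmund inequality, $|\zeta|\ge\sigma/4\ge\sigma_0/8$ with probability at least $3/16$. By (11) and the definition of $c_2$, the display is thus at most
$$-\tfrac12\cdot\tfrac3{16}\cdot\tfrac\sigma4\cdot100\,c_2W(1)\le-2c_2\sigma W(1).$$
Lemma 1 and Cauchy–Schwarz now give
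$$\langle\theta_\perp,V_\perp\rangle=N\,\mathbb E[\omega(\tilde z)\zeta]\le(-2c_2+\eta)\,\sigma NW(1)\le-c_2\sigma.$$
We also have
$$\|\theta_\perp+\alpha_tU_\perp\|\le\|\theta_\perp\|+\frac{2\alpha_t\langle\theta_\perp,U_\perp\rangle+\alpha_t^2}{2\|\theta_\perp\|}.$$
Hence, provided $\alpha\le c_2\sigma_0/2$,
$$\mathbb E\|\theta_\perp+\alpha_tU_\perp\|-\|\theta_\perp\|\le-\frac{c_2}{2\sqrt d}\,\alpha_t.\tag{13}$$

*Step 4: the iterates stay in $\Omega$.* Put
$$c\doteq\min\Big\{c_3,\frac{c_2}{2\sqrt d}\Big\},\qquad Y\doteq\frac\alpha c\log\frac{6T^2}\delta,\qquad A_t\doteq\sum_{s<t}\alpha_s.$$
Then $\alpha\le Y\le5h/(cC)$. Choose $C$ so large that $2Y\le h\min\{c_3/4,\,c_2\sigma_0\}$. Since $h\le1$, this ensures $\alpha\le c_2\sigma_0/2$ and $4Y\le\sigma_0\le v_0$.

Each of $u_t$, $v_t$ and $\|\theta_{\perp,t}\|$ changes by at most $\alpha_t$ in step $t$. Let $X_t$ be the martingale part of any one of them, where we condition on the past and on $(N_t,\tau_t,\alpha_t)$. By Hoeffding's lemma and $\alpha_t\le\alpha$, both processes $\exp\big(\frac c\alpha(\pm X_t-\frac c2A_t)\big)$ are supermartingales. Apply Markov's inequality, and take a union bound over the three processes, both signs and all pairs of times. With probability at least $1-\delta$,
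$$|X_t-X_s|\le\tfrac c2(A_t-A_s)+Y\qquad\text{for all }0\le s\le t\le T.\tag{14}$$

Work on this event, and suppose $\theta_0,\dots,\theta_{t-1}\in\Omega$. Let $s\le t$ be the last time with $u_s<L-1$. If $s<t$, then $u_{s+1}\le L-1+\alpha$, and the second bound of (12) applies at times $s+1,\dots,t-1$. By (14),
$$u_t\le L-1+2Y\le L.$$
The same argument gives $v_t\le L$. With (13), it also gives $\|\theta_{\perp,t}\|\le\sigma_0\sqrt d/2+2Y\le\sigma_0\sqrt d$.

For the lower bound, suppose first that $v_s\le v_0$ for all $s<t$. Then (12) and (14) give $v_t\ge c_3A_t/2-Y$. Otherwise, apply them after the last $s<t$ with $v_s>v_0$, to get $v_t\ge v_0-2Y$. In either case,
$$v_t\ge v_0\pi_t-2Y,\qquad\text{where }\pi_t\doteq\min\Big\{1,\frac{c_3A_t}{2v_0}\Big\}.\tag{15}$$
The same bound holds for $u_t$. Hence $\theta_t\in\Omega$. By induction, this and (15) hold for all $t\le T$.

*Step 5: the error.* Let $A_t\ge h$. Then $v_0\pi_t\ge4Y$, so $v_t\ge v_0\pi_t/2$. Since $\|\theta_t\|\le A_t$, our choices of $K$ and $d$ give
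$$u_t\le\min\{L,A_t\}\le Kv_0\pi_t/4,\qquad\sigma_t\le\min\{\sigma_0,A_t/\sqrt d\}\le\sigma_0\pi_t.$$
Thus $m_3\le-bv_0\pi_t/4$. By Chebyshev's inequality, a clean example of type 3 has $m_3+\zeta\ge0$ with probability at most $16\sigma_0^2/(bv_0)^2=\varepsilon/4$. Since $q_3\ge1-\varepsilon/2$, we obtain $\mathrm{err}(\theta_t)\ge1-\varepsilon$. □

### A.4 Scheduled per-example clipping

*Proof of Lemma 4.* Since $\langle\theta,\tilde z\rangle\le\|\theta\|$, every example has weight at least $w(\|\theta\|)$. Averaging over the threshold, an example $\tilde z$ therefore contributes $\mu(\langle\theta,\tilde z\rangle)\tilde z$, where
$$\mu(m)\doteq r+(1-r)\min\{1,w(m)/w(0)\}.$$
Hence $\mathbb E\,U=\mathbb E[g(m)z]$, where $m=\langle\theta,z\rangle$ and $g(m)\doteq(1-\rho)\mu(m)-\rho\mu(-m)$. Always $g\le1$, and
$$g(m)\ge\beta\quad\text{if }m\le0,\qquad g(m)=\nu+(1-\rho)(1-r)\frac{w(m)}{w(0)}\quad\text{if }m>0.$$
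Note that $\nu=(1-\rho)(r-r^*)$.

Where $g(m)\ge0$, we have
$$g(m)\langle\theta^\circ,z\rangle\ge g(m)-\max\{0,1-\langle\theta^\circ,z\rangle\}.$$
Where $g(m)<0$, we have $m>0$ and $|g(m)|\le r^*-r$. There, $g(m)\langle\theta^\circ,z\rangle\ge-\|\theta^\circ\|(r^*-r)$. Taking expectations proves the first claim.

Now let $r\le r^*$, so that $\nu\le0$. For $m\le0$ we have $mg(m)\le0$. For $m>0$,
$$mg(m)\le\frac{mw(m)}{w(0)}\le\frac1{w(0)}\int_0^mw\le B.$$
Taking expectations proves the second claim. □

*Proof of Theorem 5.* Put $\vartheta_t\doteq\theta_t/\alpha$, so that $\vartheta_{t+1}=\vartheta_t+U_t$ with $\|U_t\|\le1$. Let $\Gamma\doteq\sqrt{1+2B/\alpha}$. Fix an epoch, and condition on everything before it. We identify two events, each of probability at least $1-e^{-\ell}$.

First, suppose that the level is at most $r^*$. Let $\Phi_t\doteq\sqrt{\|\vartheta_t\|^2+\Gamma^2n}$, so that $|\Phi_{t+1}-\Phi_t|\le1$. By Lemma 4 and concavity of the square root,
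$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le\frac{2B/\alpha+1}{2\Phi_t}\le\frac\Gamma{2\sqrt n}.$$
By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}$, the process $\Phi$ rises by at most $\Gamma\sqrt n/2+\sqrt{2n\ell}$ above its starting value during the epoch. Since $\|\vartheta\|\le\Phi\le\|\vartheta\|+\Gamma\sqrt n$, the norm $\|\vartheta\|$ then rises by at most $\Delta$. So the epoch is completed.

Second, at any level, Azuma–Hoeffding shows that with probability at least $1-e^{-\ell}$,
$$\sum_t\langle\theta^\circ,\mathbb E[U_t\mid\text{past}]\rangle\le\sum_t\langle\theta^\circ,U_t\rangle+\|\theta^\circ\|\sqrt{2n\ell},\tag{16}$$
where the sums run over the steps of the epoch.

By a union bound, both statements hold for all $k+1$ epochs with probability at least $1-\delta$. On this event, the first epoch is completed, and every aborted epoch has level above $r^*$. Since $r^*<1$, we always have $r_+>r^*$. The level of the last completed epoch is the final value of $r_-$, which satisfies
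$$r_-=r_+-2^{-k}>r^*-1/n.$$

Each epoch increases $\|\vartheta\|$ by at most $\Delta+1$, so $\|\vartheta_t\|\le(k+1)(\Delta+1)$ throughout. Now sum Lemma 4 over the last completed epoch and apply (16), in which the sum on the right telescopes. This gives
$$\beta\sum_t\mathrm{err}(\theta_t)\le nH(\theta^\circ)+\|\theta^\circ\|\Big(1+\sqrt{2n\ell}+2(k+1)(\Delta+1)\Big).$$
Since $\Delta\ge2+\sqrt{2n\ell}$, the bracket is at most $4(k+1)\Delta$. Dividing by $\beta n$ proves the first claim. For the second, take $\theta^\circ=\theta^*/\gamma$, which has $H(\theta^\circ)=0$. □
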